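# Nearly sharp limits on parallel black-box resolvent methods for nonlinear contraction semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour integral methods approximate a linear semigroup to any accuracy from one parallel round of solves with complex shifts. We prove that this parallelism does not extend to black-box nonlinear dissipative systems in high dimension. Consider $z'=F(z)$ on $[0,1]$, where $F$ is a dissipative Lipschitz field on $\mathbb R^d$, possibly stiff, and the initial speed is at most one. A method may be randomized, may solve nonlinear systems with complex shifts or with any fixed number of coupled implicit stages, and may use all local information about $F$ at the solutions. If it makes $Q$ solves and $d\ge C\epsilon^{-18}\log(2Q)$, then worst-case accuracy $\epsilon$ requires at least a constant multiple of $\epsilon^{-1}/\sqrt{\log(1/\epsilon)}$ sequential rounds. Conversely, $O(\epsilon^{-1})$ rounds of $O(\log(1/\epsilon))$ real solves suffice in every dimension. In this model, even exponentially many processors therefore give only a polylogarithmic worst-case speedup over one.

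## 1 Introduction

We ask how many sequential rounds of work are needed to compute $K(1)x=z(1)$, where

$$
z'=F(z),\qquad z(0)=x\in\mathbb R^d,\qquad \langle F(y)-F(\tilde y),y-\tilde y\rangle\le0\quad\text{for all }y,\tilde y. \tag{1}
$$

The last condition, dissipativity, makes $(K(t))_{t\ge0}$ a semigroup of contractions. The field $F$ is Lipschitz but may be very stiff. Our only quantitative assumption is $\|F(x)\|\le1$, which expresses regularity of the initial vector.

For a linear generator $A$, time need not be traversed sequentially. Contour quadrature reduces the problem to independent shifted solves [1,2], and rational approximation does the same for waves [3]. Horning and Gerlach [4] treat every bounded strongly continuous semigroup by

$$
e^{At}x\approx(2\delta-A)^m\,\frac{h}{2\pi}\sum_{|k|\le N}\frac{e^{(\delta+ihk)t}}{(\delta-ihk)^m}\,(\delta+ihk-A)^{-1}x,\qquad x\in D(A^m),\quad m\ge2. \tag{2}
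$$

Higher accuracy calls for more nodes, but all the solves still fit in one round. They apply (2) to nonlinear flows through the Koopman semigroup, which acts linearly on functions of $d$ variables. A grid for such functions has size exponential in $d$. This raises the question of whether a nonlinear flow can have the parallelism of (2) without that cost. Parallel-in-time integration has been pursued since Nievergelt [5]; see [6,7].

Earlier limits on parallelism concern arithmetic for nonlinear recurrences [8], data dependence in linear PDEs [9], and initial value problems with smooth right-hand sides [10]. Closest in technique are the lower bounds for parallel convex optimization that began with Nemirovski [11,12], and those for fixed points computed with derivative information [13]. They hide a chain of directions and show that a local query uncovers few of them. Proximal oracles have been handled by dividing the chain among several functions, whose resolvents are evaluated separately [14]. These arguments do not apply to the resolvent of the whole field at a complex shift. That operation is nonlocal, and by (2) it defeats every linear example.

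We make the following contributions.

- We prove that $r$ rounds of black-box solves with at most $s$ coupled stages leave a worst-case error of at least $c/(rs^{3/2}\sqrt{\log(2rs)})$. The bound holds for randomized methods with $Q$ solves in total, provided $d\ge C(rs)^{18}\log(2Q)$ (Theorem 2). Complex shifts correspond to $s=2$.
- We construct the dissipative field behind this bound. It carries a wave packet over a long distance, while no shifted solve can advance the packet's known region by more than a short one.
- We show that the bound is sharp in $r$ up to the factor $\sqrt{\log r}$, by giving a method with error $O(1/r)$ and $O(\log r)$ real solves per round (Theorem 3).

Section 2 fixes the setting and the computational model. Section 3 states the results, and Section 4 discusses their scope. The lower bound is proved in Section 5 and the upper bound in Appendix A. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

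## 2 Resolvents of nonlinear semigroups

### 2.1 Nonlinear contraction semigroups

A set-valued operator $B$ on a real Hilbert space is *monotone* if $\langle a-\tilde a,u-\tilde u\rangle\ge0$ whenever $a\in Bu$ and $\tilde a\in B\tilde u$. An operator $A$ is *maximal dissipative* if $-A$ is maximal monotone. We write $|Ax|$ for the least norm of an element of $Ax$.

**Theorem 1** ([15, Chs. II–III], [16]). *Let $A$ be maximal dissipative and $x\in D(A)$.*

*(a) The resolvents $J_\tau=(I-\tau A)^{-1}$, $\tau>0$, are everywhere defined and nonexpansive.*

*(b) There is a unique Lipschitz solution $u(t)=K(t)x$ of $u'\in Au$, $u(0)=x$. It satisfies $|Au(t)|\le|Ax|$ for all $t\geq 0$ and $\|u'\|\le|Ax|$ almost everywhere.*

*(c) $\|J_{t/k}^kx-K(t)x\|\le2t|Ax|/\sqrt k$.*

We also use the following facts from [15, Ch. II].

- Continuous monotone maps defined everywhere are maximal monotone. So are subdifferentials of proper closed convex functions and inverses of maximal monotone operators.
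- A sum of two maximal monotone operators is maximal if one domain meets the interior of the other.
- A maximal monotone operator that is strongly monotone has a single-valued inverse defined everywhere.
- If $B$ is maximal monotone, its Yosida approximation $(B^{-1}+\mu I)^{-1}$ is everywhere defined, monotone and $\mu^{-1}$-Lipschitz.

### 2.2 Rounds of shifted solves

An *$s$-stage solve* is specified by $b\in(\mathbb R^d)^s$ and $\Lambda\in\mathbb R^{s\times s}$. It asks for a solution of

$$
z^\alpha=b^\alpha+\sum_{\beta=1}^s\Lambda_{\alpha\beta}F(z^\beta),\qquad\alpha=1,\dots,s. \tag{3}
$$

We require that, for some weights $\omega_\alpha>0$,

$$
\langle\Lambda p,p\rangle_\omega\ge0\quad\text{for all }p\in\mathbb R^s,\qquad\text{where }\langle p,q\rangle_\omega=\sum_\alpha\omega_\alpha p_\alpha q_\alpha. \tag{4}
$$

The matrix and the weights may change from one solve to the next, and their sizes are unrestricted. For the fields in our lower bound, every such system has exactly one solution.

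With $s=1$, the choice $\Lambda=0$ is an explicit evaluation and $\Lambda=\tau>0$ is a real resolvent. A complex shift $\zeta$ with $\operatorname{Re}\zeta>0$ corresponds to the $2\times2$ real matrix of multiplication by $1/\zeta$. For linear $F$, this gives exactly the solves in (2). The stage equations of every algebraically stable Runge–Kutta method with positive weights also satisfy (4) [17, Sec. IV.12].

The answer to a solve consists of the points $z^\alpha$ and the *germ* of $F$ at each of them. It thus includes the value of $F$ and every derivative that exists there.

An *$(r,s,Q)$-method* is given $x$ and makes at most $Q$ solves, each with at most $s$ stages, in at most $r$ rounds. The solves in a round are chosen from the answers of earlier rounds and a random seed. The method then returns a vector $\hat x$. Its rules are arbitrary measurable functions of the history, and all other computation is free.

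## 3 Parallel approximation of nonlinear semigroups

This section answers the following question.

> **How small can the error be after $r$ rounds?**

### 3.1 Analysis of two simple schemes

By Theorem 1(c), backward Euler reaches accuracy $\epsilon/2$ in $k=\lceil16/\epsilon^2\rceil$ rounds of one solve each. Its order $1/2$ is the classical estimate for general dissipative problems [16,18,19].

At the other extreme, one can tabulate $J_{1/k}$ on an $\epsilon/(2k)$-net of the ball of radius two about $x$, and run backward Euler by table lookup. Since $J_{1/k}$ is nonexpansive, the total error is at most $\epsilon$ for $\epsilon\le1$. This takes one round and $(C/\epsilon^3)^d$ solves. Like the Koopman approach, it trades sequential work for a cost exponential in $d$. Any lower bound must therefore restrict $\log Q$ in terms of $d$.

### 3.2 Criteria for a hard vector field

Three considerations motivate the construction in Section 5.

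**Factor 1: Transport.** The solution should move through a new unknown direction in each of about $n$ units of time. A packet carried along a line does this. However, a shift near the imaginary axis sends a wave along the whole line and exposes all of it.

**Factor 2: Selective absorption.** We therefore absorb whatever lies outside an envelope that travels with the true packet. A clock coordinate locates the envelope, so an $s$-stage solve has only $s$ envelopes. Dependence on the clock spoils dissipativity, and contraction of the clock must compensate. The clock has to run for time $n$, so it can only contract at rate about $1/n$. This forces its speed to be about $\sqrt n$ times the size of one packet, which would waste a factor $\sqrt n$ in the bound.

**Factor 3: A shared absorber.** We recover that factor by using $n$ copies of the packet. They share one absorber, which acts on a copy only where it exceeds the envelope and all earlier copies. The compensation for this absorber is the same as for a single copy. It cannot stop all the copies at once, so we disclose the first $i$ units of line $i$ in advance. The edges of the known regions are then staggered, and only $O(s)$ copies need to be stopped at any one place.

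### 3.3 Bounds on the number of rounds

**Theorem 2.** *Let $r,s,Q\ge1$ be integers and let $d\ge C(rs)^{18}\log(2Q)$. There is a probability distribution on pairs $(F,x)$, with $F:\mathbb R^d\to\mathbb R^d$ dissipative and $C(rs)^6$-Lipschitz and with $\|F(x)\|\le1$, such that every $(r,s,Q)$-method satisfies*

$$
\|\hat x-K(1)x\|\ge\frac{c}{r\,s^{3/2}\sqrt{\log(2rs)}}
$$

*with probability at least $9/10$.*

*Proof.* See Section 5. ∎

**Theorem 3.** *For every $r\ge1$ there is a deterministic method with at most $r$ rounds, each of at most $4+\log r$ real resolvent solves, such that*

$$
\|\hat x-K(1)x\|\le C/r
$$

*for every maximal dissipative $A$ on a real Hilbert space and every $x\in D(A)$ with $|Ax|\le1$.*

*Proof.* See Appendix A. ∎

**Corollary 4.** *Let $0<\epsilon\le1/2$. Suppose that an $(r,s,Q)$-method has error at most $\epsilon$, with probability at least $1/2$, for every dissipative Lipschitz field on $\mathbb R^d$ and every $x$ with $\|F(x)\|\le1$. Then*

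$$
r\ge\frac{c}{s^{3/2}\,\epsilon\sqrt{\log(1/\epsilon)}}\qquad\text{or}\qquad 2Q\ge\exp(c\,\epsilon^{18}d).
$$

*Proof.* If $rs\ge1/\epsilon$, the first alternative holds. If $rs<1/\epsilon$ and the second alternative fails, Theorem 2 applies, and $\log(2rs)\le2\log(1/\epsilon)$. ∎

## 4 Practical considerations for time-parallel methods

Run on one processor, the method of Theorem 3 uses $O(\epsilon^{-1}\log(1/\epsilon))$ solves. Unless the second alternative of Corollary 4 holds, parallelism reduces this worst-case count by a factor of at most $O(s^{3/2}\log^{3/2}(1/\epsilon))$. For a horizon $T$ and initial speed $L$, rescaling replaces $\epsilon$ by $\epsilon/(LT)$.

The model includes parareal and multigrid iterations in time whose propagators consist of solves (3). It also includes Newton's method for the whole trajectory, even if each linearized evolution is computed exactly and instantly, since Jacobians and linear algebra are free. The same goes for a Koopman model built from samples of $F$.

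The result is a worst-case statement about black boxes. It does not cover methods that are given a formula, a splitting or a sparsity pattern for $F$. The hard fields become stiffer as $\epsilon\to0$, and they are neither smooth nor gradients. We have not optimized the exponent $18$, and we do not determine whether the factor $\sqrt{\log r}$ is needed.

## 5 Derivation of the lower bound

Let $n=n_0rs$, where $n_0\ge4$ is an absolute integer large enough for the estimates below. Set

$$
h=n^{-2},\qquad\mu=n^{-5},\qquad\rho=n^3,\qquad\gamma=200\,s\log n,\qquad\sigma_0=21\,n\sqrt{\gamma n}.
$$

By padding $\Lambda$ with zeros, we may assume that every solve has exactly $s$ stages. We write $\operatorname{sgn}$ for the sign function, with $\operatorname{sgn}0=0$, and $\operatorname{Sgn}$ for the subdifferential of $|\cdot|$. Both act on vectors coordinatewise. We repeatedly use

$$
(p-q)\,p\ge\tfrac12(p^2-q^2). \tag{5}
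$$

### 5.1 The model operator

The coordinates are indexed by

$$
\mathcal I=\{0\}\cup\{(i,j):1\le i\le n,\ 1\le j\le4n/h\},\qquad D=|\mathcal I|\le5n^4.
$$

Write $u=(\sigma,v)$, where $\sigma=u_0$ is the clock and $v_{ij}$ is the amplitude of copy $i$ at site $j$. Put $v_{i0}=0$. For integers $\ell\ge0$, let

$$
\mathcal I_\ell=\{0\}\cup\{(i,j)\in\mathcal I:jh\le i+\ell\}.
$$

The clock is read through $\chi(\sigma)=n\log(\sigma_0/\sigma)$ on $[e^{-3}\sigma_0,\sigma_0]$, extended continuously by constants. Its Lipschitz constant is $e^3n/\sigma_0\le(\gamma n)^{-1/2}$. The envelope is $\eta(t)=\max\{0,1-\operatorname{dist}(t,[0,1])\}$. Define

$$
m_{0j}=\sqrt h\,\eta(jh-\chi(\sigma)),\qquad m_{ij}=\max\{m_{i-1,j},|v_{ij}|\},\qquad G_{ij}=(m_{ij}-m_{i-1,j})\operatorname{sgn}v_{ij}.
$$

The running maximum is the one familiar from Skorokhod reflection and the play operator of hysteresis [20], taken here over the copies. The function $G_{ij}$ is the soft threshold of $v_{ij}$ at level $m_{i-1,j}$, so it is continuous in $u$. Since $m_{ij}=|v_{ij}|$ whenever $G_{ij}\ne0$,

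$$
G_{ij}v_{ij}=(m_{ij}-m_{i-1,j})\,m_{ij}\ge0. \tag{6}
$$

We define $a\in Bu$ to mean

$$
a_0=\frac{\sigma}{n},\qquad a_{ij}\in\frac{v_{ij}-v_{i,j-1}}h+\gamma G_{ij}+\mu\operatorname{Sgn}v_{ij}. \tag{7}
$$

For $0\in\mathcal J\subset\mathcal I$, let $B_{\mathcal J}$ be the compression of $B$ to $\mathbb R^{\mathcal J}$. That is, extend the argument by zero, apply $B$, and keep the coordinates in $\mathcal J$.

**Lemma 1.** *Each $B_{\mathcal J}$ is maximal monotone, and $0\in B_{\mathcal J}0$.*

*Proof.* Take two points $u,\tilde u$ and put $\Delta_{ij}=m_{ij}-\tilde m_{ij}$. We have $G_{ij}\tilde v_{ij}\le(m_{ij}-m_{i-1,j})\tilde m_{ij}$, and likewise with the points exchanged. By (6) and (5),

$$
\sum_i(G_{ij}-\tilde G_{ij})(v_{ij}-\tilde v_{ij})\ge\sum_i(\Delta_{ij}-\Delta_{i-1,j})\Delta_{ij}\ge-\tfrac12\Delta_{0j}^2.
$$

For almost every $t$, at most $2/h$ of the numbers $\eta'(jh-t)$ are nonzero, and these have modulus one. Hence $t\mapsto(\sqrt h\,\eta(jh-t))_j$ is $\sqrt2$-Lipschitz, and

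$$
\frac\gamma2\sum_j\Delta_{0j}^2\le\gamma\,|\chi(\sigma)-\chi(\tilde\sigma)|^2\le\frac{(\sigma-\tilde\sigma)^2}n.
$$

Thus $u\mapsto(\sigma/n,\gamma G)$ is monotone. The difference quotient in (7) is linear and is monotone by (5). Compression preserves monotonicity. Therefore $B_{\mathcal J}$ is a continuous monotone map plus the subdifferential of $\mu\|v\|_1$, and so it is maximal. Finally, $G=0$ when $v=0$. ∎

### 5.2 Propagation in one solve

At a coordinate where the right-hand side of (3) vanishes, condition (4) prevents the stages from gaining energy. The next lemma needs only this property.

**Lemma 2.** *Let $a^\alpha\in Bu^\alpha$, $\|u^\alpha\|\le2\rho$ and $\omega_\alpha>0$ for $\alpha=1,\dots,s$. Suppose that*

$$
\sum_\alpha\omega_\alpha a^\alpha_{ij}v^\alpha_{ij}\le0\qquad\text{for all }(i,j)\notin\mathcal I_\ell. \tag{8}
$$

*Then every $u^\alpha$ vanishes outside $\mathcal I_{\ell+4s}$.*

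*Proof.* Order the stages so that $\omega_1\ge\dots\ge\omega_s$. Fix $i$, and assume inductively that the conclusion holds for all copies before $i$. We may suppose that $i+\ell+4s\le4n$, since otherwise there is nothing to prove for copy $i$.

Put $j_0=(i+\ell)/h$. At each site $j>j_0$, inequality (8) holds for all copies $i'\le i$. By induction, the copies $i'\le i-4s$ vanish there. So at most $4s$ of the first $i$ copies are nonzero at such a site.

Call $j$ *clear* if $m^\alpha_{0j}=0$ for all $\alpha$. At a clear site $j>j_0$, (6) and (5) give

$$
\sum_{i'\le i}G^\alpha_{i'j}v^\alpha_{i'j}\ge\tfrac12(m^\alpha_{ij})^2\ge\frac1{8s}\sum_{i'\le i}(v^\alpha_{i'j})^2. \tag{9}
$$

Each envelope is nonzero at no more than $3/h$ sites, so at most $3s/h$ sites are not clear. We can therefore choose $j_0<j_1<\dots<j_s\le j_0+4s/h$ so that each interval $(j_{\alpha-1},j_\alpha]$ contains at least $1/h$ clear sites.

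We show by induction on $\alpha$ that

$$
|v^\alpha_{i'j}|<\mu h\qquad\text{for all }i'\le i\text{ and }j\ge j_\alpha. \tag{10}
$$

By (6) and (7), every stage satisfies

$$
a^\beta_{i'j}v^\beta_{i'j}\ge|v^\beta_{i'j}|\left(\mu-|v^\beta_{i',j-1}|/h\right). \tag{11}
$$

Suppose (10) holds for the stages before $\alpha$, and let $j>j_{\alpha-1}$ and $i'\le i$. By (11), those stages contribute nonnegative terms to (8). So (8) remains true at $(i',j)$ when the sum is restricted to $\beta\ge\alpha$. Sum this over $i'\le i$, and set

$$
e_j=\sum_{\beta\ge\alpha}\omega_\beta\sum_{i'\le i}(v^\beta_{i'j})^2.
$$

From (5), (6) and (9) we obtain, for $j>j_{\alpha-1}$,

$$
e_j\le e_{j-1}\quad\text{at all sites},\qquad\left(1+\frac{\gamma h}{4s}\right)e_j\le e_{j-1}\quad\text{at clear sites}.
$$

Initially $e_{j_{\alpha-1}}\le4s\rho^2\omega_\alpha\le n^7\omega_\alpha$. Since $\gamma h/(4s)\le1$, the $1/h$ clear sites reduce this by a factor of at least $e^{\gamma/(8s)}=n^{25}$. Thus $(v^\alpha_{i'j})^2\le n^{-18}<(\mu h)^2$ for $j\ge j_\alpha$, which proves (10).

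For $j>j_s$, (10) and (11) show that each term in (8) is nonnegative, and positive unless $v^\alpha_{ij}=0$. Hence $v^\alpha_{ij}=0$ for all $\alpha$ and all $j>j_s$. This completes the induction on $i$. ∎

### 5.3 Hiding the coordinates

We now embed the model in $\mathbb R^d$ and make it insensitive to small components along unknown directions. Random embeddings and dead zones are standard devices in oracle lower bounds [11,12,14]. Here the dead zone is added to the inverse operator, which preserves monotonicity.

Let $U$ have orthonormal columns $U_k\in\mathbb R^d$, $k\in\mathcal I$, and let $U_{\mathcal J}$ consist of the columns in $\mathcal J$. Let $N_\rho$ be the normal cone operator of the closed ball of radius $\rho$ about the origin. Define

$$
C_{\mathcal J}=U_{\mathcal J}\left(B_{\mathcal J}^{-1}+\mu\operatorname{Sgn}\right)^{-1}U_{\mathcal J}^T+N_\rho,\qquad F_{\mathcal J}=-\left(C_{\mathcal J}^{-1}+\mu I\right)^{-1}.
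$$

The first summand of $C_{\mathcal J}$ is the orthogonal sum of a maximal monotone operator and zero, and its domain contains the origin. By Section 2.1, $C_{\mathcal J}$ is maximal monotone, and $F_{\mathcal J}$ is dissipative and $\mu^{-1}$-Lipschitz. The field $F_{\mathcal J}$ depends on $U$ only through $U_{\mathcal J}$. Explicitly, $F_{\mathcal J}(z)=-g$ if and only if

$$
z=y+\mu g,\qquad g=U_{\mathcal J}a+\nu y,\qquad U_{\mathcal J}^Ty=u+\mu\xi \tag{12}
$$

for some $y,u,a,\xi,\nu$ with $a\in B_{\mathcal J}u$, $\xi\in\operatorname{Sgn}a$, $\|y\|\le\rho$, $\nu\ge0$ and $\nu(\rho-\|y\|)=0$.

For this field, (3) is equivalent to

$$
Zy+g=Zb,\qquad g^\alpha\in C_{\mathcal J}y^\alpha,\qquad Z=(\Lambda+\mu I)^{-1}, \tag{13}
$$

where $s\times s$ matrices act on the stage index. By (4), $\langle Zp,p\rangle_\omega>0$ for $p\ne0$. So (13) is a strongly monotone inclusion in the weighted product space and has a unique solution.

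**Lemma 3.** *Let $P$ be the orthogonal projection onto the orthogonal complement of the columns in $\mathcal I_\ell$. Given a solve $(\Lambda,b)$, let $E=\operatorname{span}\{Pb^1,\dots,Pb^s\}$, and suppose that*

$$
|\langle e,U_k\rangle|\le\frac{\mu}{8\rho}\|e\|\qquad\text{for all }e\in E\text{ and }k\notin\mathcal I_\ell. \tag{14}
$$

*Then the solve has the same answer, including the germs, for $F_{\mathcal I}$ and $F_{\mathcal I_{\ell+4s}}$.*

*Proof.* Let $\tilde b$ be close to $b$. Solve $(\Lambda,\tilde b)$ for $F_{\mathcal I}$, and represent each stage by (12). With $Z'=Z+\operatorname{diag}(\nu^\alpha)$, equation (13) reads

$$
Z'y+Ua=Z\tilde b. \tag{15}
$$

Put $f=(Z')^{-1}ZP\tilde b$ and $e=(Z')^{-1}ZPb$, so that $e^\alpha\in E$. Since $\nu^\alpha\ge0$, the norm of $(Z')^{-1}$ has a bound depending only on $Z$ and $\omega$. Hence $\|f^\alpha-e^\alpha\|\le\mu/4$ for all $\tilde b$ in a neighborhood of $b$.

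Let $\Pi=I-UU^T$. Applying $\Pi$ to (15) gives $\Pi y=\Pi f$, so $\|\Pi e^\alpha\|\le2\rho$. By (14),

$$
\|\Pi e^\alpha\|^2\ge\left(1-\frac{D\mu^2}{64\rho^2}\right)\|e^\alpha\|^2\ge\tfrac14\|e^\alpha\|^2.
$$

Thus $\|e^\alpha\|\le4\rho$. Using (14) again, $|\langle f^\alpha,U_k\rangle|\le3\mu/4$ for $k\notin\mathcal I_\ell$.

Fix such a $k$, and let $y_k,f_k\in\mathbb R^s$ be the components of $y$ and $f$ along $U_k$. By (15), $a_k=-Z'(y_k-f_k)$, so $\langle a_k,y_k-f_k\rangle_\omega\le0$. Substituting $y_k=u_k+\mu\xi_k$ and $a_k^\alpha\xi_k^\alpha=|a_k^\alpha|$ yields

$$
\sum_\alpha\omega_\alpha a_k^\alpha u_k^\alpha\le-\frac\mu4\sum_\alpha\omega_\alpha|a_k^\alpha|. \tag{16}
$$

Also $\|u^\alpha\|\le\rho+\mu\sqrt D\le2\rho$. By Lemma 2, each $u^\alpha$ vanishes outside $\mathcal J=\mathcal I_{\ell+4s}$. By (16), so does each $a^\alpha$. Restricting $u^\alpha,a^\alpha,\xi^\alpha$ to $\mathcal J$ in (12) shows that $F_{\mathcal J}(z^\alpha)=F_{\mathcal I}(z^\alpha)$.

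Taking $\tilde b=b$ and using uniqueness, the two fields give the same solution. Every $\tilde z$ near this solution solves (3) for $F_{\mathcal I}$ with $\tilde b=\tilde z-\Lambda F_{\mathcal I}(\tilde z)$, which is near $b$. So the fields also agree on a neighborhood of each stage. ∎

### 5.4 The true trajectory

Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\int\psi^2>1/2$. For $0\le t\le3n$, define $u(t)=(\sigma(t),v(t))$ by

$$
\sigma(t)=\sigma_0e^{-t/n},\qquad v_{ij}(t)=\sqrt h\,\psi(jh-t).
$$

**Lemma 4.** *There is a vector $x$, determined by the columns in $\mathcal I_0$, such that $\|F_{\mathcal I}(x)\|\le22\sqrt{\gamma n}$ and the solution of $z'=F_{\mathcal I}(z)$, $z(0)=x$, satisfies $\|z(3n)-Uu(3n)\|\le1$.*

*Proof.* We have $\chi(\sigma(t))=t$ and $\psi\le\eta$, so $G=0$ along $u(t)$. Choose $a(t)\in Bu(t)$ by using $\operatorname{sgn}$ in (7). Each copy occupies $O(1/h)$ sites, so Taylor's theorem gives

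$$
\|u'+a\|=O(h\sqrt n+\mu\sqrt D)=O(n^{-3/2}).
$$

Similarly,

$$
\|a\|\le21\sqrt{\gamma n}+O(\sqrt n)\le22\sqrt{\gamma n}\le n^{3/2}.
$$

Put $\hat z=U(u+\mu\operatorname{sgn}a+\mu a)$, so that $\|\hat z-Uu\|=O(n^{-3})$. Since $\|u\|=O(n^{5/2})$, (12) holds with $\nu=0$ and gives $F_{\mathcal I}(\hat z)=-Ua$.

Take $x=\hat z(0)$. Both $u(0)$ and $a(0)$ are supported in $\mathcal I_0$. By Theorem 1(b), $\|F_{\mathcal I}(z(t))\|\le\|a(0)\|$. Dissipativity applied to the pair $z,\hat z$ now gives

$$
\begin{aligned}
\frac12\frac{d}{dt}\|z-Uu\|^2&\le\langle F_{\mathcal I}(z)-F_{\mathcal I}(\hat z),\hat z-Uu\rangle+\|u'+a\|\,\|z-Uu\|\\
&\le Cn^{-3/2}\left(1+\|z-Uu\|\right).
\end{aligned}
$$

Integration over $[0,3n]$ gives $\|z-Uu\|^2=O(n^{-1/2})$. ∎

### 5.5 Proof of Theorem 2

Assume $d\ge n^{18}\log(2Q)$, and choose $U$ uniformly among matrices with orthonormal columns. We first consider the field $F_{\mathcal I}$, the vector $x$ of Lemma 4, and the final time $3n$.

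Fix the method's random seed. Consider a simulated run in which round $k$ is answered using $F_{\mathcal I_{4sk}}$. By induction, the solves requested in round $k$ depend only on the columns in $\mathcal I_{4s(k-1)}$, and the output $\hat x$ depends only on those in $\mathcal I_{4sr}$.

Conditionally on a fixed set of columns, each remaining column is uniform on the unit sphere of their orthogonal complement. That complement has dimension at least $d/2$. The inner product of such a column with a fixed unit vector in the complement exceeds $t$ in modulus with probability at most $2e^{-dt^2/4}$ [21, Lemma 2.2].

Apply this with $t=\mu/(8\rho\sqrt s)$ to an orthonormal basis of each space $E$ in Lemma 3, taking $\ell=4s(k-1)$ in round $k$. The probability that (14) fails for some simulated solve is at most

$$
2QsD\exp\left(-\frac{d\mu^2}{256\rho^2s}\right)\le5n^5(2Q)^{1-n/256}\le\frac1{20}.
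$$

Outside this event, Lemma 3 shows, round by round, that the simulated run is the true run.

Let $P$ project onto the orthogonal complement of the columns in $\mathcal I_{4sr}$. Since $n+4sr\le2n$, the final packets lie outside $\mathcal I_{4sr}$. Conditionally on those columns, $PUu(3n)=U(0,v(3n))$ is therefore uniform on a sphere of radius $\|v(3n)\|\ge\sqrt{n/2}$, while the simulated vector $P\hat x$ is fixed. Except with probability $1/20$,

$$
|\langle P\hat x,PUu(3n)\rangle|\le\tfrac12\|P\hat x\|\,\|v(3n)\|.
$$

With probability at least $9/10$, Lemma 4 thus gives

$$
\|\hat x-z(3n)\|\ge\frac{\sqrt3}2\sqrt{n/2}-1\ge\frac{\sqrt n}2.
$$

This holds for each seed, and hence for a random seed.

Finally, put $L=66n\sqrt{\gamma n}$, and use the field $F(y)=(3n/L)F_{\mathcal I}(Ly)$ with initial vector $x/L$. The initial speed is at most one, the Lipschitz constant is at most $3n^6$, and the solution at time one is $z(3n)/L$. Solves for $F$ correspond to solves for $F_{\mathcal I}$ under $(\Lambda,b)\mapsto(3n\Lambda,Lb)$. The error bound becomes

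$$
\frac{\sqrt n}{2L}=\frac1{132\,n\sqrt\gamma}\ge\frac c{r\,s^{3/2}\sqrt{\log(2rs)}}.\qquad∎
$$

## Appendix A. A scheme with nearly optimal depth

We prove Theorem 3. The scheme carries a local polynomial model of the trajectory, as in Nordsieck's methods [22], and is stable in a quadratic norm in the manner of Dahlquist [23]. The analysis averages the exact solution in time, an idea familiar from Kuznetsov's estimates [24].

Let $R=3+\lceil\log r\rceil$, $k_*=r-2R^2$, $\theta=1/10$ and $T=4R+k_*\theta$. We may assume $k_*\ge r/2$, since otherwise $r$ is bounded and we can return $x$. Replace $A$ by $y\mapsto A(y/T)$ and $x$ by $Tx$. It then suffices to approximate $u(T)=K(T)x$ with error $O(1)$ when $|Ax|\le1$.

### A.1 The scheme

Let $\xi_i$ and $w_i$ be the nodes and weights of the $R$-point Gauss rule for the normal distribution with mean zero and variance $R$. Its Jacobi matrix has zero diagonal and off-diagonal entries at most $R$, so $|\xi_i|\le2R$.

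Identify Hilbert-valued polynomials of degree less than $R$ with their nodal values. Set $(p,q)=\sum_iw_i\langle p(\xi_i),q(\xi_i)\rangle$ and $|p|^2=(p,p)$. Expansion in Hermite polynomials gives $|p'|\le|p|$.

With the Bernoulli numbers $b_j$, where $b_1=-1/2$, put

$$
\mathcal Bf=\sum_{j\ge0}\frac{b_j\theta^j}{j!}f^{(j)}.
$$

We have $|b_j|/j!\le2^{-j}$. If $f$ is a polynomial, or if all its derivatives have a common bound, then

$$
\mathcal Bf(t+\theta)-\mathcal Bf(t)=\theta f'(t). \tag{17}
$$

Define $(p,q)_*=\sum_iw_i\,(\mathcal B\langle p,q\rangle)(\xi_i)$. Leibniz's rule gives $\frac89|p|^2\le\|p\|_*^2\le\frac{10}9|p|^2$. By (17), the shift $Sp=p(\cdot+\theta)$ satisfies

$$
\|Sp\|_*^2=\|p\|_*^2+2\theta(p,p').
$$

Define $\Gamma$ by $(\Gamma e,Sq)_*=(e,q+q')$ for all $q$. It acts on nodal values as a fixed real $R\times R$ matrix. Since $|q+q'|\le2e^\theta|Sq|$, we have $\|\Gamma e\|_*\le3|e|$. Expanding the square gives, for all polynomials $E$ and $e$,

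$$
\|SE+\theta\Gamma e\|_*^2\le\|E\|_*^2+2\theta(E+e,E'+e)-\theta|e|^2. \tag{18}
$$

Put $t_k=2R+k\theta$. Each of the following operations is performed at the $R$ nodes in parallel.

1. Compute $p_0(\xi_i)$ from $x$ by $R^2$ backward Euler steps of total length $t_0+\xi_i$.
2. For $0\le k<k_*$, compute $y=J_1(p_k-p_k')$ at the nodes, and set $p_{k+1}=Sp_k+\theta\Gamma(y-p_k)$.
3. From each $p_{k_*}(\xi_i)$, take $R^2$ backward Euler steps of total length $2R-\xi_i$. Return the average of the results with weights $w_i$.

This takes $r$ rounds. In step 2, writing $e=y-p_k$, we have $a:=p_k'+e\in Ay$ at every node.

### A.2 Error analysis

Extend $u$ by $u(t)=x$ for $t<0$, so that $u$ is $1$-Lipschitz on $\mathbb R$. Fix a nonnegative Schwartz function $\phi$ with integral one and Fourier transform supported in $[-\kappa,\kappa]$, where $\kappa=e^{-2}$. Set

$$
\bar u=\phi*u,\qquad V=\phi*\|u\|^2-\|\bar u\|^2.
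$$

Then $\|\bar u-u\|\le C$, and the variance $V$ satisfies $0\le V\le\int t^2\phi$. The bounded functions $\bar u'$ and $V$ have exponential type at most $\kappa$ and $2\kappa$, respectively. Bernstein's inequality gives $\|\bar u^{(j+1)}\|\le\kappa^j$ and $|V^{(j)}|\le C$ for all $j\ge0$.

Let $a\in Ay$. Dissipativity bounds $\langle a-u',y-u\rangle$ by $0$ at almost all positive times, and by $\|y-x\|$ at negative times. The convolution of this function with $\phi$ equals $\langle a-\bar u',y-\bar u\rangle+V'/2$. Since $\phi$ decays rapidly and $\|\bar u(t)-x\|\le t+C$, we obtain for $t\ge0$

$$
\langle a-\bar u'(t),y-\bar u(t)\rangle\le-\tfrac12V'(t)+\frac{C\,(1+\|y-\bar u(t)\|)}{(1+t)^2}. \tag{19}
$$

Let $\hat p_k$ be the Taylor polynomial of degree $R-2$ of $\bar u(t_k+\cdot)$. For $j\le R-1$, exactness of the Gauss rule gives $\sum_iw_i\xi_i^{2j}=R^j(2j-1)!!\le R^{2j}$. So the nodal norm of $(|\xi|+1)^j/j!$ is at most $(R+1)^j/j!\le e^{R+1}$. By Taylor's theorem, the nodal norms of

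$$
\hat p_k-\bar u(t_k+\cdot),\qquad\hat p_k'-\bar u'(t_k+\cdot),\qquad\hat p_{k+1}-S\hat p_k \tag{20}
$$

are all at most $2\kappa^{R-2}e^{R+1}=O(1/r)$.

Put $E_k=p_k-\hat p_k$, so that $E_k+e=y-\hat p_k$ and $E_k'+e=a-\hat p_k'$. Also put

$$
V_k=\sum_iw_i\,\mathcal BV(t_k+\xi_i)=O(1),\qquad\epsilon_k=(1+k)^{-2}+1/r.
$$

Apply (19) at the times $t_k+\xi_i\ge k\theta$. With (17) and (20), this gives

$$
2\theta(E_k+e,E_k'+e)\le V_k-V_{k+1}+C\epsilon_k\left(1+|E_k|+|e|\right).
$$

Insert this in (18), where $-\theta|e|^2$ absorbs the term in $|e|$ at a cost $O(\epsilon_k^2)$. By (20), $E_{k+1}$ differs from $SE_k+\theta\Gamma e$ by $O(1/r)$. With $X=\max_{k\le k_*}\|E_k\|_*$, it follows that

$$
\|E_{k+1}\|_*^2\le\|E_k\|_*^2+V_k-V_{k+1}+C\epsilon_k(1+X).
$$

The intervals in steps 1 and 3 have length at most $4R$, so Theorem 1(c) bounds their backward Euler errors from exact data by $8$. In particular, $\|E_0\|_*=O(1)$. Since $\sum_{k<k_*}\epsilon_k=O(1)$, summation gives $X^2\le C(1+X)$, and hence $X=O(1)$.

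By Theorem 1, the $i$th result in step 3 lies within $\|p_{k_*}(\xi_i)-u(t_{k_*}+\xi_i)\|+8$ of $u(T)$. The weighted average of these bounds is $O(X+1)=O(1)$. ∎
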